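# A SHORT PROOF THAT THE INVERSE OPTIMAL VALUE PROBLEM IS NP-HARD

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the inverse optimal value problem, the cost vector of a linear program is chosen from a given convex set so as to bring the optimal value as near as possible to a target. Ahmed and Guan proved that this problem is NP-hard. We give a shorter proof, by a reduction from the independent set problem whose verification takes one substitution and one chain of inequalities. The argument needs neither a formula for the optimal value function nor a step that forces integrality. It gives strong NP-hardness, with an additive gap of $1/2$, even when the target is zero and the set of cost vectors is a unit cube cut by a single inequality.

**Keywords.** Inverse optimization, Complexity, Linear programming, Independent set.

## 1. Introduction

An inverse optimization problem prescribes the outcome of an optimization model and asks for data that produce it. Most often the prescribed outcome is an optimal solution, as in Ahuja and Orlin [2]. Ahmed and Guan [1] studied the *inverse optimal value problem*, in which only the optimal value of a linear program is prescribed, and the costs must come from a compact convex set. Their main theorem [1, Theorem 3.1] states that this problem is NP-hard. The purpose of this paper is to prove that theorem more simply.

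Several neighboring problems are also known to be hard. Burton *et al.* [6] and Fekete *et al.* [9] treated the choice of edge lengths under requirements on several shortest path distances. Černý and Hladík [7] proved NP-hardness when a value is prescribed and the data of a linear program range over intervals. Buchheim and Duer [4] classified problems in which a parametrized linear program must have an optimal solution in a target set.

Two earlier arguments are closest to ours. Ahmed and Guan [1] start from binary integer feasibility. They place the given inequalities in a cost set with three blocks of coordinates, and attach an auxiliary linear program. They then decompose this program and compute its value as $\sum_j\min\{c_j,1-c_j\}$, so that a value of zero forces the costs to be binary. El Housni *et al.* [8, Theorem 4 and Appendix B] consider bilinear programs. They reduce monotone not-all-equal 3-satisfiability to minimizing an inner product over two covering polyhedra. The clauses enter both polyhedra, and a solution of value zero is converted into a complementary pair of binary solutions. If one polyhedron is intersected with the unit cube and read as the cost set, their reduction also proves the theorem of [1].

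Like both of these arguments, ours asks whether an objective that is never negative can reach zero. We take the linear program to be the usual relaxation of vertex cover, and use the cost set only to count vertices. The counting device is not new. It appears in the complementarity formulation of cardinality constraints used by Burdakov *et al.* [5], and our cost set is a budget set of the kind used by Bertsimas and Sim [3]. Our contribution is to combine the two ingredients in the present setting.

Compared with [1], this removes the auxiliary program, the linked blocks of costs, the evaluation of the value function, and the integrality step. Compared with [8], which is already short, the saving is smaller: one of the two covering systems becomes a single inequality on the cube, and no solution is converted into a binary one. We also obtain hardness for a much narrower class of cost sets than either construction provides.

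## 2. Problem Statement, Notation, and Assumptions

We keep the formulation of [1]. For a rational matrix $A$ and a rational vector $b$, let

$$Q(c):=\min_x\{c^Tx \mid Ax=b,\ x\ge 0\}. \tag{1}$$

For a set $C$ of cost vectors and a rational target $z^\star$, the inverse optimal value problem $\mathcal P(Q,C,z^\star)$ is

$$\min_c\{\,|Q(c)-z^\star| \mid c\in C\}, \tag{2}$$

where the objective is read as $+\infty$ if $Q(c)$ is infinite. We write $e$ for the all-ones vector.

The following assumptions are numbered as in [1].

(A1) The linear program (1) is feasible.

(A2) $C$ is a non-empty compact convex set.

(A3) $Q(c)>-\infty$ for some $c\in C$.

(A4) $Q(c)>-\infty$ for every $c\in C$.

(A5) $C$ is described by a finite list of linear inequalities.

The hardness theorem of [1] is stated under (A1)–(A3). Our instances satisfy all five assumptions, and the inequalities in (A5) are rational and part of the input.

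## 3. Complexity

A set of vertices of a simple graph $G=(V,E)$ is *independent* if no edge has both ends in it. For an integer $k$ with $1\le k\le |V|$, the independent set problem $\mathcal I(G,k)$ asks:

> Does $G$ have an independent set of at least $k$ vertices?

This problem is NP-complete [10, Problem GT20]. It is Karp's clique problem [11] in the complementary graph.

Given $\mathcal I(G,k)$, take one variable for each vertex and one for each edge, and define

$$
\begin{aligned}
\hat Q(c)&:=\min\big\{c^Tx \ \big|\ x_i+x_j-x_{ij}=1 \text{ for all } ij\in E,\ \ x\ge 0\big\},\\
\hat C&:=\Big\{c\in[0,1]^{V\cup E}\ \Big|\ \sum_{i\in V}c_i\ge k\Big\}.
\end{aligned} \tag{3}
$$

The vector $e$ is feasible for the linear program and also lies in $\hat C$. Since costs and variables are non-negative, $0\le\hat Q(c)<\infty$ on $\hat C$. Hence $\mathcal P(\hat Q,\hat C,0)$ satisfies (A1)–(A5), and its objective is $\hat Q(c)$ itself.

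**Lemma 3.1.** *If the answer to $\mathcal I(G,k)$ is "yes," then $\hat Q(c)=0$ for some $c\in\hat C$. If it is "no," then $\hat Q(c)\ge 1/2$ for every $c\in\hat C$.*

*Proof.* Let $S$ be an independent set with $|S|\ge k$, and let $c\in\hat C$ be its indicator vector. Put $x_i=1-c_i$ for $i\in V$ and $x_{ij}=1-c_i-c_j$ for $ij\in E$. Then $x$ is feasible because $S$ is independent, and $c^Tx=0$.

Now let the answer be "no," and take any $c\in\hat C$ and any feasible $x$. Every edge has $x_i+x_j\ge1$, so $S=\{i\in V\mid x_i<1/2\}$ is independent, and thus $|S|\le k-1$. Since each $c_i$ is at most $1$,

$$c^Tx\ \ge\ \frac12\sum_{i\in V\setminus S}c_i\ \ge\ \frac{k-|S|}{2}\ \ge\ \frac12. \qquad\square$$

**Theorem 3.1.** *The inverse optimal value problem is strongly NP-hard. Moreover, it is NP-hard to distinguish optimal value $0$ from optimal value at least $1/2$ in (2), even when (A1)–(A5) hold, $z^\star=0$, $b=e$, the entries of $A$ lie in $\{0,\pm1\}$, and $C$ is a unit cube cut by one inequality.*

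*Proof.* The instance (3) can be written down in polynomial time, has the stated form, and contains no numbers other than $0$, $\pm1$ and $k\le|V|$. By Lemma 3.1, the optimal value of $\mathcal P(\hat Q,\hat C,0)$ is $0$ if the answer to $\mathcal I(G,k)$ is "yes," and at least $1/2$ otherwise. An optimal cost vector $c^\star$ reveals the answer as well, since $\hat Q(c^\star)$ is the value of one linear program. $\square$

## 4. Remarks on the Reduction

The proof is now complete. This section relates the hard instances (3) to two other aspects of [1].

### The single inequality

Ahmed and Guan [1, Theorem 5.2] show that, under (A1)–(A5), problem (2) is polynomially solvable if $C$ contains the vector of its coordinatewise minima. Every non-empty box has this property. Theorem 3.1 shows that the conclusion fails, unless $\mathrm P=\mathrm{NP}$, as soon as one inequality is added to a box. In this sense the number of inequalities added to the cube in (3) is the least possible.

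### Placing the graph in the cost set

In the reduction of [1], the combinatorial input lies in $C$, and the linear program depends only on the dimension. In (3), the graph lies in the linear program. Exchanging the roles of $c$ and $x$ gives a reduction of the first kind, and also makes the feasible region bounded.

**Proposition 4.1.** *Under (A1)–(A5) and with $z^\star=0$, it is NP-hard to distinguish optimal value $0$ from optimal value at least $1/2$ in (2), even when the feasible region of (1) has the form*

$$\{(x,y)\in\mathbb R^n\times\mathbb R^n \mid x+y=e,\ e^Tx=k,\ x\ge0,\ y\ge0\}$$

*for integers $1\le k\le n$.*

*Proof.* Given $\mathcal I(G,k)$, let $n=|V|$ and

$$C=\{(c,0)\mid c\in[0,1]^V,\ \ c_i+c_j\ge1\text{ for all } ij\in E\},$$

so that the objective of (1) is $c^Tx\ge0$. The feasible region is non-empty and $(e,0)\in C$, so (A1)–(A5) hold.

If the answer is "yes," let $x$ be the indicator vector of an independent set of exactly $k$ vertices, and put $y=c=e-x$. Then $(x,y)$ is feasible, $(c,0)\in C$, and $c^Tx=0$.

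If the answer is "no," take any $(c,0)\in C$ and any feasible $(x,y)$. The set $S=\{i\in V\mid c_i<1/2\}$ is independent, and therefore

$$c^Tx\ \ge\ \frac12\sum_{i\in V\setminus S}x_i\ \ge\ \frac{k-|S|}{2}\ \ge\ \frac12. \qquad\square$$
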